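# Diffusion Factor Models with Random Idiosyncratic Variance: Minimax Rates up to Logarithms and a Cascade of Phase Transitions

Claude

*Autonomous unpublished manuscript*

## Abstract

The guarantees of Chen, Xu, Xu, and Zhang (2025) for diffusion factor models assume Gaussian residuals, and heavier-tailed residuals were left open. We determine the best possible guarantees, up to logarithmic factors, when the residuals are independent Gaussian scale mixtures. There are $n$ observations of $d\le n$ assets, a fixed number $k\le d$ of sub-Gaussian factors, and orthonormal loadings. Each residual variance has a bounded mean and falls below $v$ with probability $O(v^\lambda)$, where $\lambda\ge1$. The minimax total variation error is $\sqrt{(d+N)/n}$, and the minimax squared score error, integrated over all diffusion times, is $(d+N)/n$, where

$$N=\min_{1\le j\le k}\Big(n^{\frac{2}{4\lambda+1}}\,d^{h_j}\Big)^{\frac{k}{k+j}},\qquad h_j=\sum_{\ell=1}^{j-1}\frac{j-\ell}{k-\ell}.$$

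The rate passes through $k+1$ regimes as $d$ grows. The lower bound holds for every known residual law in the class that attains the order $v^\lambda$. For Laplace residuals, the total variation rate is $n^{-2/5}$ when $d$ is fixed. For $k\ge3$, keeping this exponent uniformly in $d$ costs exactly the power $d^{(k-1)/4}$. Among bounds $d^An^{-\gamma}$ with $A$ and $\gamma$ independent of $k$, the best exponent is $\gamma=3/10$. The matching upper bounds are statistical, and we make no claim of computational efficiency.

## 1 Introduction

A generator of financial scenarios must learn the joint law of many assets from a short history. Factor structure makes this plausible, because a few common variables account for the dependence between returns. Chen, Xu, Xu, and Zhang (2025), hereafter CXXZ, build this structure into a diffusion model. They assume $k$ sub-Gaussian factors, Gaussian residuals with asset-specific variances, and a Lipschitz subspace score. They obtain a score error of $\widetilde O(t_0^{-1}d^{5/2}n^{-2/(k+5)})$ with early stopping at time $t_0$, and a total variation error of $\widetilde O(d^{5/4}n^{-1/(2(k+5))})$. Their conclusion asks what becomes of such guarantees under heavy-tailed noise.

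A small change to their model produces heavier tails: each residual variance is drawn afresh for every observation. This gives Laplace, variance-gamma, and Student-$t$ residuals (Andrews and Mallows 1974; Madan and Seneta 1990). It also removes the $k$-dimensional linear sufficient statistic on which the Gaussian analysis rests. An asset whose variance happens to be small measures one linear combination of the factors very precisely, and the set of such assets changes between observations.

We find how far the guarantees of CXXZ can be improved and extended in this larger model.

### 1.1 Our Work and Contributions

Throughout, $k$ is fixed and $k\le d\le n$. The loadings are orthonormal and the factors are sub-Gaussian. The independent residual variances have bounded means and lower tails $O(v^\lambda)$ with $\lambda\ge1$. Rates are stated up to logarithms.

First, we prove the upper bounds $\sqrt{(d+N)/n}$ in total variation and $(d+N)/n$ in integrated score error (Theorem 2). The loadings, the factor law, and all $d$ residual laws are unknown, and the factor law need not be smooth. The class contains the model of CXXZ when its variances are bounded away from zero.

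Second, we prove matching lower bounds (Theorem 3). The term $N$ is unavoidable even when the loadings and the residual law are known, provided the lower tail has exact order $v^\lambda$. The hard instance is an explicit market with $k$ blocks of assets, each of which resolves the factors at its own scale.

Third, we identify the trade-off between the powers of $d$ and $n$ (Corollary 1). For fixed $d$, the optimal exponent of $n$ does not depend on $k$. For $k\ge3$, making that rate uniform in $d$ costs $d^{(k-1)/4}$. In particular, the prefactor $d^{5/4}$ of CXXZ is incompatible with the optimal exponent once $k\ge7$.

The residual law enters the rate only through $\lambda$. Given a bounded mean variance, the rate depends on how often residuals are unusually quiet, and large residuals do not affect it.

### 1.2 Related Literature

**Factor Models and Diffusion Models.** Chen et al. (2023) and Oko, Akiyama, and Suzuki (2023) prove rates for diffusion models on subspace data, and CXXZ add heterogeneous Gaussian residuals. Chakraborty and Dunson (2026) give upper and lower bounds for latent and observed densities in a factor model with pervasive loadings and Gaussian residuals. Yu and Yu (2026) study score estimation for heavy-tailed smooth targets without factor structure.

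**Location Mixtures.** Gaussian location mixtures can be estimated at nearly parametric rates. See Ghosal and van der Vaart (2001), Kim and Guntuboyina (2022), and, for finite mixtures in high dimension, Doss et al. (2023). For univariate Laplace mixtures, Gao and van der Vaart (2016) obtain the rate $n^{-3/8}$. Rousseau and Scricciolo (2024) improve it to $n^{-2/5}$ in $L^1$ when the mixing law has a density, and they also treat Wasserstein deconvolution in fixed dimension. Our formula gives their exponent at $d=k=\lambda=1$. Nguyen et al. (2025) relate $L^2$ rates in fixed dimension to the Fourier decay of the kernel. To our knowledge, the joint dependence on $n$ and $d$ for such non-Gaussian residuals, and its phase transitions, are new.

**Tools.** We pass between entropy and risk as in Yang and Barron (1999). We combine moment matching (Ghosal and van der Vaart 2001) with Maurey's sampling argument (Pisier 1981). Applying that argument to the remainder of a linear approximation is a known device for convex hulls; see Ball and Pajor (1990) and Siegel and Xu (2024). Our test functions are deconvolution kernels of the kind used by Fan (1991).

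### 1.3 Notation

We write $\phi_v$ for the $\mathcal N(0,v)$ density and $\phi(\cdot\,;m,\Sigma)$ for a multivariate Gaussian density. The squared Hellinger distance is $H^2(P,P')=\int(\sqrt p-\sqrt{p'})^2$. Constants $c,C>0$ may change between occurrences. They depend only on $k$ and on the constants $\lambda,K,c_*$ introduced below. The symbols $\widetilde O$ and $\widetilde\Omega$ hide factors $C(\log n)^C$. All statements hold for $n$ larger than a constant, uniformly over $k\le d\le n$.

## 2 Problem Set-up

### 2.1 Diffusion Models and Loss Functions

For $R\sim P$, the forward Ornstein–Uhlenbeck process has marginals $R_t=e^{-t/2}R+\sqrt{1-e^{-t}}\,Z$, with $Z$ an independent standard Gaussian vector. Let $s_P(\cdot,t)$ be the gradient of the log density of $R_t$. We evaluate a generator by total variation and a score field $s$ by

$$\mathcal E(s,P)=\int_0^\infty \mathbb E\|s(R_t,t)-s_P(R_t,t)\|^2\,dt .$$

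CXXZ average the same integrand over $[t_0,T]$.

Verdú (2010) proves the following for laws $P,Q$ on $\mathbb R^d$ with finite second moments. Suppose a draw from $P$ is observed in Gaussian noise and estimated by its posterior mean under $Q$. Then the excess mean squared error, integrated over all signal-to-noise ratios, equals $2\,\mathrm{KL}(P\|Q)$. By Tweedie's formula and the substitution $\mathrm{snr}=1/(e^t-1)$, this reads

$$\mathcal E(s_Q,P)=2\,\mathrm{KL}(P\|Q). \tag{1}$$

### 2.2 Asset Returns with Random Idiosyncratic Variance

Fix $\lambda\ge1$ and $K\ge2$. We observe $n$ independent copies of

$$R=\beta F+\varepsilon,\qquad \varepsilon_i=\sqrt{V_i}\,Z_i,$$

where $F,V_1,\dots,V_d,Z_1,\dots,Z_d$ are independent and unobserved, and $Z_i\sim\mathcal N(0,1)$.

**Assumption 1 (Factors).** The matrix $\beta\in\mathbb R^{d\times k}$ has orthonormal columns, and $\mathbb P(\|F\|>x)\le Ke^{-x^2/K}$ for all $x\ge0$.

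**Assumption 2 (Residual variances).** For every $i$, $\mathbb EV_i\le K$ and $\mathbb P(V_i\le v)\le Kv^\lambda$ for all $v>0$.

Let $\mathcal Q$ be the resulting set of residual densities $q=\mathbb E\phi_V$, and let $\mathcal P$ be the resulting set of laws of $R$. The next assumption is used only for lower bounds.

**Assumption 3 (Exact lower tail).** All residuals have the same known density $q_*=\mathbb E\phi_V\in\mathcal Q$, and $\mathbb P(V\le v)\ge c_*v^\lambda$ for $0<v\le1$.

Write $\mathcal P_*\subset\mathcal P$ for the corresponding subclass. Such a $q_*$ always exists: take $V^\lambda$ uniform on $[0,1]$.

**Example 1.** The following statements hold for suitable $K$ and $c_*$.

- A gamma variable $V$ of shape $\lambda$ satisfies Assumptions 2 and 3. The residual is variance-gamma, and it is Laplace when $\lambda=1$.
- Dividing this $V$ by an independent gamma variable of shape greater than one preserves both assumptions and gives polynomial tails.
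- Gaussian residuals and Student-$t$ residuals of finite variance, with scales in a compact subset of $(0,\infty)$, satisfy Assumption 2 for every $\lambda$.

### 2.3 The Effective Number of Parameters

Set $M=n^{1/(4\lambda+1)}$ and

$$N=N(n,d)=\min_{1\le j\le k}\big(M^2d^{h_j}\big)^{k/(k+j)},\qquad h_j=\sum_{\ell<j}\frac{j-\ell}{k-\ell}. \tag{2}$$

Since $h_1=0$ and $h_k=k-1$,

$$M\le N\le\min\big\{M^{2k/(k+1)},\ Md^{(k-1)/2}\big\}\le n^{2/5}. \tag{3}$$

Both halves of our analysis lead to the same allocation problem. Call $g\in[1,\infty)^k$ *admissible* if $g_\ell^{k-\ell}\le d$ for every $\ell$.

**Lemma 1.** The maximum of $\prod_\ell g_\ell^k$ over admissible $g$ with $\prod_\ell g_\ell^{k+\ell}\le M^2$ equals $N$. Moreover, every admissible $g$ with $\prod_\ell g_\ell^k=N$ satisfies $\prod_\ell g_\ell^{k+\ell}\ge M^2$.

We also need three properties of the residual densities. Put $v_0=1/(4K)$.

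**Lemma 2.** The following hold uniformly over $q\in\mathcal Q$.

(a) $ce^{-x^2/(2v_0)}\le q(x)\le C$, and $\|q(\cdot-a)-q\|_1\le C|a|$.

(b) If $r\ge2$ and $r|a|\le2$, then $\int q(x-a)^rq(x)^{1-r}dx\le1+Cr^2a^2$.

(c) $\mathcal Q$ contains an $n^{-10}$-net of itself in $L^1$ with log-cardinality $\widetilde O(1)$.

Both lemmas are proved in Appendix A.

## 3 Density Decomposition under Random Variance

Fix $\beta$, with rows $\beta_i^\top$, and fix $q_1,\dots,q_d\in\mathcal Q$. Define

$$p_f(x)=\prod_iq_i(x_i-\beta_i^\top f),\qquad p_\mu=\int p_f\,d\mu(f),$$

and write $P_f,P_\mu$ for the corresponding laws. Assets with $\beta_i=0$ do not affect distances between these laws, so we omit them here. Order the others so that $b_i=\|\beta_i\|$ is nonincreasing. Then $\sum_ib_i^2=k$ and $b_i^2\le\min\{1,k/i\}$.

Let $\tau_i=v_0b_i^2$. We regard asset $i$ as quiet when $V_i<\tau_i$, and we split $q_i=\sum_{j\ge0}q_{i,j}$ according to how quiet it is:

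$$q_{i,0}=\mathbb E\,\phi_{V_i\vee\tau_i},\qquad q_{i,j}=\mathbb E\Big[(\phi_{V_i}-\phi_{\tau_i})\,\mathbf 1\{\tau_i4^{-j}\le V_i<\tau_i4^{1-j}\}\Big]\quad(j\ge1).$$

The pieces with $j\ge1$ integrate to zero. Multiplying out gives a series that converges absolutely in $L^1$:

$$p_f=\sum_Jp_{f,J},\qquad p_{f,J}(x)=\prod_iq_{i,J_i}(x_i-\beta_i^\top f).$$

The sum runs over *patterns* $J=(J_i)$ of nonnegative integers.

Given $J$, list the assets with $J_i\ge1$ as $i_1,i_2,\dots$ in decreasing order of $J_i$, breaking ties by index. For $\ell\le k$, set $\omega_\ell=2^{J_{i_\ell}}$ and let $d_\ell$ be the largest power of two not exceeding $i_\ell$. If $i_\ell$ does not exist, set $\omega_\ell=d_\ell=1$. The list $(d_\ell,\omega_\ell)_{\ell\le k}$ is the *type* of $J$, and its *size* is

$$\min_{1\le m\le k}\ \omega_m^{k-m+1}\prod_{\ell<m}d_\ell\,\omega_\ell. \tag{4}$$

A type is *small* if its size is at most $N$, and *large* otherwise. Summing over the two kinds of pattern gives $p_f=p_f^{\rm sm}+p_f^{\rm lg}$. Let $\mathcal H=L^2(dx/p_0)$, where $p_0$ is $p_f$ at $f=0$.

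**Lemma 3 (Large types).** $\sup_{\|f\|\le1}\|p_f^{\rm lg}\|_{\mathcal H}^2=\widetilde O(N^2/n)$.

**Lemma 4 (Small types).** There are a constant $C_0$ and a set $\Omega\subset\mathbb Z^k$ with $|\Omega|=\widetilde O(N)$ such that the following holds. Suppose probability measures $\mu,\mu'$ on the unit ball satisfy

$$\Big|\int f^\gamma e^{\mathrm i\xi^\top f}\,d(\mu-\mu')(f)\Big|\le n^{-C_0} \tag{5}$$

for all $\xi\in\Omega$ and all multi-indices with $|\gamma|\le C_0\log n$. Then $\big\|\int p_f^{\rm sm}\,d(\mu-\mu')(f)\big\|_1\le1/n$.

The proofs are in Appendix B.

**Motivation for the Decomposition.** Conditional on the variances, the model is that of CXXZ. It transmits the Fourier frequencies of the factor law that lie in a certain ellipsoid, and a quiet asset stretches this ellipsoid along its loading vector. Up to logarithms, (4) bounds the number of unit frequency cells that a type can reach. Lemma 4 says that small types together depend on about $N$ numbers. Lemma 3 says that types which could reach more cells carry little weight.

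## 4 Approximation and Estimation

### 4.1 Theory of Approximation

**Theorem 1.** Under Assumptions 1 and 2, there is a finite family $\mathcal C$ of laws with finite second moments such that

$$\log|\mathcal C|=\widetilde O(d+N),\qquad \sup_{P\in\mathcal P}\min_{Q\in\mathcal C}\mathrm{KL}(P\|Q)=\widetilde O(N/n).$$

For the subclass with any fixed $\beta$ and $q_1,\dots,q_d$, the same accuracy is achieved with $\log|\mathcal C|=\widetilde O(N)$, uniformly in these choices.

**Proof Sketch.** We record the moments in (5), which determine the small part. We approximate the large part by an average over $\lceil N\rceil$ factor values, which divides the bound of Lemma 3 by $N$. Working on balls of radius $1/\log n$ lets us pass from the norm of $\mathcal H$ to Hellinger distance. The full proof is in Appendix C.1.

### 4.2 Theory of Score and Distribution Estimation

**Theorem 2.** Under Assumptions 1 and 2, there is an estimator $\widehat P$, using only the data and $k,\lambda,K$, such that

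$$\sup_{P\in\mathcal P}\mathbb E\,\mathcal E(s_{\widehat P},P)=\widetilde O\Big(\frac{d+N}{n}\Big),\qquad \sup_{P\in\mathcal P}\mathbb E\,\mathrm{TV}(\widehat P,P)=\widetilde O\Big(\sqrt{\frac{d+N}{n}}\Big).$$

The estimator is a data-dependent mixture of the members of $\mathcal C$; see Appendix C.2. It is not the score network of CXXZ.

**Discussion on the Convergence Rate.** By (3), the total variation bound is at most $\widetilde O(\sqrt{d/n}+n^{-3/10})$ for every fixed $k$. For the Student-$t$ residuals of Example 1, $\lambda$ can be taken arbitrarily large. The bound is then $\widetilde O(\sqrt{(d+n^\eta)/n})$ for every fixed $\eta>0$, just as for Gaussian residuals.

## 5 Theory of Lower Bounds

### 5.1 Main Results

**Theorem 3.** Suppose Assumptions 1–3 hold. Then, with infima over all estimators,

$$\inf_{\widehat s}\sup_{P\in\mathcal P_*}\mathbb E\,\mathcal E(\widehat s,P)=\widetilde\Omega\Big(\frac{d+N}{n}\Big),\qquad \inf_{\widehat P}\sup_{P\in\mathcal P_*}\mathbb E\,\mathrm{TV}(\widehat P,P)=\widetilde\Omega\Big(\sqrt{\frac{d+N}{n}}\Big).$$

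The bounds remain valid if $F$ must have a $C^\infty$ density supported in the unit ball. With $N$ in place of $d+N$, they hold for a single known loading matrix, which depends on $n$ and $d$.

Theorems 2 and 3 determine both minimax risks, over $\mathcal P$ and over $\mathcal P_*$, up to logarithms. The total variation lower bound applies to every generator, whatever its architecture, sampler, or stopping time.

**Phase Transitions.** The minimizing index in (2) is $j=k$ for small $d$. It drops from $j+1$ to $j$ at

$$d=M^{2/t_j},\qquad t_j=\sum_{\ell\le j}\frac{k+\ell}{k-\ell},\qquad j=k-1,\dots,1 .$$

Once $j=1$, the risk is flat in $d$. It remains so until $d=M^{2k/(k+1)}$, where the cost of learning the loadings takes over.

**Example 2 (Three factors, Laplace residuals).** For $k=3$ and $\lambda=1$, there are four regimes.

| Number of assets | Minimax total variation, up to logarithms |
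|---|---|
| $d\le n^{2/35}$ | $d^{1/2}\,n^{-2/5}$ |
| $n^{2/35}\le d\le n^{1/5}$ | $d^{3/20}\,n^{-19/50}$ |
| $n^{1/5}\le d\le n^{3/10}$ | $n^{-7/20}$ |
| $n^{3/10}\le d\le n$ | $d^{1/2}\,n^{-1/2}$ |

The next result concerns guarantees of the product form used by CXXZ.

**Corollary 1.** Let $\mathfrak R(n,d)$ be the minimax total variation risk over $\mathcal P$ or over $\mathcal P_*$.

1. For fixed $d$ and any $k\le d$, $\mathfrak R(n,d)=n^{-2\lambda/(4\lambda+1)+o(1)}$.
2. For $k\ge3$, the bound $\mathfrak R(n,d)=\widetilde O(d^An^{-2\lambda/(4\lambda+1)})$ holds uniformly over $k\le d\le n$ if and only if $A\ge(k-1)/4$.
3. There is an $A$ independent of $k$ such that $\mathfrak R(n,d)=\widetilde O(d^An^{-\gamma})$ for every fixed $k$ if and only if $\gamma\le(4\lambda-1)/(8\lambda+2)$.

The main step toward Theorem 3 is the following construction.

**Lemma 5.** Under Assumption 3, there are a matrix $\beta$ with orthonormal columns and at least $e^{cN}$ factor laws, each with a $C^\infty$ density supported in the unit ball, whose return laws have pairwise total variation distance at least $c\sqrt{N/n}\,(\log n)^{-(k+2)/2}$.

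All three results are proved in Appendix D.

### 5.2 Highlights of the Construction

The market in Lemma 5 has $k$ blocks. Block $\ell$ contains $g_\ell^{k-\ell}$ assets, where $g$ nearly solves the problem in Lemma 1. Their loading directions form a grid with $k-\ell$ free coordinates. A frequency is expressed by elimination: an asset in the first block accounts for most of it, an asset in the second accounts for most of the remainder, and so on. This reaches about $N$ distinct integer frequencies.

For each such frequency, a product of $k$ univariate deconvolution kernels estimates the corresponding Fourier coefficient without bias. Its variance is $O(n/N)$ per observation. A density can carry $N$ coefficients of size nearly $N^{-1/2}$ and remain positive, so these perturbations sit at the limit of what $n$ observations resolve. The product kernels have tall, narrow peaks. We therefore bound moments of order $\log n$ of their random sums, which turns differences in means into differences in total variation.

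## 6 Conclusion and Future Work

Random idiosyncratic variance changes the statistical limits of diffusion factor models. Under Assumptions 1–3, the model has effectively $d+N$ parameters, and $N$ is determined by the lower tail of the residual variances.

Several questions remain. We have not optimized the logarithms or the constants, both of which depend on $k$. We do not know whether a trained score network or a polynomial-time method attains the rates. As in CXXZ, the loadings are orthonormal and the factor tail constants are fixed, so factors whose strength grows with $d$ are not covered. Variances that are dependent across assets, and the range $\lambda<1$, also lie outside our results.

## A Omitted Proofs in Section 2

### A.1 Proof of Lemma 1

For admissible $g$ and every $j$,

$$\Big(\prod_\ell g_\ell\Big)^{k+j}=\prod_\ell g_\ell^{k+\ell}\prod_\ell g_\ell^{j-\ell}\le d^{h_j}\prod_\ell g_\ell^{k+\ell}. \tag{6}$$

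Take $j$ to be a minimizer in (2). Then (6) gives the upper bound $N$ on the maximum, and it also gives the second assertion.

For attainment, start from $g=(1,\dots,1)$ and raise $g_1,g_2,\dots$ in turn to their caps $d^{1/(k-\ell)}$. The last coordinate has no cap. Stop when $\prod_\ell g_\ell^{k+\ell}=M^2$. If this happens while $g_j$ is being raised, then (6) is an equality for that $j$, so $\prod_\ell g_\ell^k\ge N$.

The stopping index is therefore a minimizer in (2), which gives the transition points in Section 5.1. If it exceeds one, then $N\ge g_1^k\ge d$. Thus $d$ can dominate $N$ only in the regime $j=1$. ∎

### A.2 Proof of Lemma 2

Assumption 2 implies $\mathbb P(V\le v)\le Kv$ for all $v>0$. With $v_1=4K$, it also gives $\mathbb P(v_0<V\le v_1)\ge1/2$.

**Part (a).** Restricting to $v_0<V\le v_1$ gives the lower bound. Also $q\le q(0)=\mathbb E(2\pi V)^{-1/2}\le C$. Since $q$ is unimodal, its total variation as a function is $2q(0)$, which gives the shift bound.

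**Part (b).** Let $q_-=\mathbb E[\phi_V;V\le v_1]$ and $q_+=q-q_-$. The function $(u,w)\mapsto u^rw^{1-r}$ is convex and homogeneous of degree one. It is therefore subadditive, so the two parts may be treated separately. By the same property, $q_+$ contributes at most

$$\mathbb E\big[e^{r(r-1)a^2/(2V)};V>v_1\big]\le\mathbb P(V>v_1)+Cr^2a^2.$$

For $x\ne0$, split the range of $V$ into the intervals $(4^{-j-1},4^{-j}]$. This gives

$$|q_-'(x)|\le C\sum_{j\in\mathbb Z}2^j|x|\,e^{-4^jx^2/2}\le C.$$

On $[-1,1]$ we have $q_-\ge c$. The ratio $|q_-'(x)|/(|x|q_-(x))$ is the mean of $1/V$ under a measure tilted by $e^{-x^2/(2V)}$, so it is nonincreasing in $|x|$. These facts give $|(\log q_-)'(x)|\le C(1+|x|)$ for $x\neq0$.

Hence $z(x)=q_-(x-a)/q_-(x)$ satisfies $|\log z(x)|\le C|a|(1+|x|)$. Now use

$$z^r\le1+r(z-1)+(r\log z)^2e^{r|\log z|}.$$

We have $\int(z-1)q_-=0$, and $q_-$ is a mixture of Gaussians with variance at most $v_1$. Since $r|a|\le2$, it follows that $\int z^rq_-\le\mathbb P(V\le v_1)+Cr^2a^2$. Adding the two contributions proves (b).

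**Part (c).** The event $V\notin[n^{-12},n^{12}]$ has probability at most $2Kn^{-12}$. Cover the remaining range by $O(\log n)$ intervals $[v,2v]$. For $u$ in such an interval,

$$\phi_u(x)=\sqrt{v/u}\,\sum_{m\ge0}(1-v/u)^m\,\frac{(x^2/2v)^m}{m!}\,\phi_v(x).$$

The $m$th term is nonnegative and has integral at most $2^{-m}$. Truncate the sum at $m=C\log n$. Every $q\in\mathcal Q$ is then within $Cn^{-12}$ of a subprobability mixture of $O(\log^2n)$ fixed densities. Round the weights to precision $n^{-12}$, and keep one member of $\mathcal Q$ for each rounded vector that occurs. ∎

## B Omitted Proofs in Section 3

### B.1 Proof of Lemma 3

Put $\alpha=4\lambda-1\ge3$, so that $M^{\alpha+2}=n$. Fix $f$ with $\|f\|\le1$, and let $a_i=\beta_i^\top f$. Then $|a_i|\le b_i\le1$.

**Step 1: Near-orthogonality of patterns.** Let $\mathcal H_i=L^2(dx/q_i)$. For $v\le v_0$, Lemma 2(a) gives

$$\|\phi_v(\cdot-a_i)\|_{\mathcal H_i}^2\le\frac Cv\int e^{-y^2/v+(y+a_i)^2/(2v_0)}\,dy\le Cv^{-1/2}.$$

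By Minkowski's inequality and Assumption 2, for $j\ge1$,

$$\|q_{i,j}(\cdot-a_i)\|_{\mathcal H_i}^2\le C(\tau_i4^{-j})^{2\lambda-1/2}\le C(b_i2^{-j})^\alpha .$$

Lemma 2(b) with $r=2$ gives $\|q_i(\cdot-a_i)-q_i\|_{\mathcal H_i}\le Cb_i$. Subtracting the pieces with $j\ge1$, we obtain $\|q_{i,0}(\cdot-a_i)-q_i\|_{\mathcal H_i}\le Cb_i$.

In $\mathcal H_i$, the function $q_i$ has norm one and is orthogonal to every function of integral zero. Cauchy–Schwarz with weights $j^2$ therefore yields, for real coefficients $z_j$,

$$\Big\|\sum_{j\ge0}z_j\,q_{i,j}(\cdot-a_i)\Big\|_{\mathcal H_i}^2\le\sum_{j\ge0}w_{i,j}z_j^2,$$

where $w_{i,0}=1+Cb_i^2$ and $w_{i,j}=Cj^2(b_i2^{-j})^\alpha$ for $j\ge1$.

This says that a linear map from a weighted $\ell^2$ space into $\mathcal H_i$ is a contraction. A tensor product of Hilbert space contractions is a contraction. Apply the product map to the indicator of a set $\mathcal J$ of patterns. Since $\prod_iw_{i,0}\le C$, we get

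$$\Big\|\sum_{J\in\mathcal J}p_{f,J}\Big\|_{\mathcal H}^2\le C\sum_{J\in\mathcal J}\ \prod_{i:J_i\ge1}w_{i,J_i}. \tag{7}$$

For a fixed type, there are at most $d_\ell$ choices of $i_\ell$, each with $b_{i_\ell}^2\le k/d_\ell$. Summing over the levels of all other assets contributes a factor of at most $\prod_i(1+\sum_{j\ge1}w_{i,j})\le C$. One type thus contributes to the right side of (7) at most

$$C\prod_{\ell\le k}(1+\log\omega_\ell)^2\,d_\ell^{1-\alpha/2}\omega_\ell^{-\alpha}. \tag{8}$$

**Step 2: The weight of a large type.** We show that every large type satisfies

$$\prod_\ell d_\ell^{\alpha/2-1}\omega_\ell^{\alpha}\ge n/N^2. \tag{9}$$

Write $x_\ell=\log d_\ell$, $y_\ell=\log\omega_\ell$, and $L=\log N$. By (4),

$$\sum_{\ell<m}(x_\ell+y_\ell)+(k-m+1)y_m\ge L\qquad(1\le m\le k). \tag{10}$$

Read the numbers in the order $y_1,x_1,\dots,y_k,x_k$. When their running total first reaches $L$, reduce the current entry so that the total equals $L$, and set all later entries to zero. By (10) with $m=k$, this happens no later than $y_k$.

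The truncation preserves (10). Indeed, for each $m$, either all entries through $y_m$ are unchanged or their new total is $L$. It also cannot increase the left side of (9). We may therefore assume $\sum_\ell(x_\ell+y_\ell)=L$ and $x_k=0$.

Define

$$u_m=\frac{L-\sum_{\ell<m}(x_\ell+y_\ell)}{k-m+1}\ge0.$$

Then (10) says $y_m\ge u_m$. For $m<k$,

$$x_m=(k-m+1)u_m-(k-m)u_{m+1}-y_m\le(k-m)(u_m-u_{m+1}).$$

Consequently, $\sum_{m<k}x_m/(k-m)\le u_1=L/k$.

Set $\log g_m=x_m/(k-m)$ for $m<k$. The last inequality lets us choose $g_k\ge1$ with $\prod_mg_m^k=N$. This $g$ is admissible, so Lemma 1 gives

$$2L-\sum_mx_m=\sum_m(k+m)\log g_m\ge2\log M.$$

The logarithm of the left side of (9) is therefore

$$\alpha L-\frac{\alpha+2}{2}\sum_mx_m=\frac{\alpha+2}{2}\Big(2L-\sum_mx_m\Big)-2L\ge\log n-2L .$$

This proves (9).

**Step 3: Summing over types.** There are $\widetilde O(1)$ types with $\omega_1\le n$. By (8) and (9), each large one contributes $\widetilde O(N^2/n)$. Since $\alpha\ge3$, the sum of (8) over all types with $\omega_1>n$ is $O(n^{-2})$. The lemma follows from (7). ∎

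### B.2 Proof of Lemma 4

**Step 1: A signed Gaussian mixture.** Define a signed measure on pairs $(J_i,v_i)$ by

$$\Pi_i=\mathbb E\Big[\delta_{(0,V_i\vee\tau_i)}+\sum_{j\ge1}\mathbf 1\{\tau_i4^{-j}\le V_i<\tau_i4^{1-j}\}\big(\delta_{(j,V_i)}-\delta_{(j,\tau_i)}\big)\Big].$$

With $\Pi=\bigotimes_i\Pi_i$,

$$p_f^{\rm sm}=\int\mathbf 1\{J\text{ has small type}\}\,\phi(\cdot\,;\beta f,\operatorname{diag}v)\,d\Pi(J,v).$$

Put $\kappa_i=\min\{\tau_i/v_i,1\}$. Since $\mathbb P(V_i\le v)\le Kv$,

$$\int e^{\kappa_i}\,d|\Pi_i|\le1+C\,\mathbb E\min\{\tau_i/V_i,1\}\le1+C\tau_i\log(1/\tau_i).$$

Treating the cases $\tau_i\ge1/n$ and $\tau_i<1/n$ separately, and using $d\le n$, gives $\sum_i\tau_i\log(1/\tau_i)\le C\log n$. Hence $\int e^{\sum_i\kappa_i}d|\Pi|\le n^{C_1}$ for a constant $C_1$.

In particular, $|\Pi|$ has mass at most $n^{C_1}$. The set where $\sum_i\kappa_i>(C_1+2)\log n$ has mass at most $n^{-2}$. It contributes at most $2n^{-2}$ to the norm in the lemma, and we discard it.

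**Step 2: Counting frequencies.** Take a remaining pair $(J,v)$ of small type, and let $m$ attain the minimum in (4). Set $\theta_i=\beta_i/b_i$ and

$$A=\beta^\top(\operatorname{diag}v)^{-1}\beta=v_0^{-1}\sum_i(\tau_i/v_i)\,\theta_i\theta_i^\top .$$

This is the inverse of the matrix $\Gamma_0$ of CXXZ. We have $\tau_i/v_i\le4^{J_i}\kappa_i$ almost everywhere under $|\Pi|$. Also $4^{J_i}\le\omega_m^2$ unless $i\in\{i_1,\dots,i_{m-1}\}$. Therefore

$$A\preceq C\log n\,\Big(\sum_{\ell<m}\omega_\ell^2\,\theta_{i_\ell}\theta_{i_\ell}^\top+\omega_m^2I\Big),$$

where terms for which $i_\ell$ does not exist are omitted. Comparing support functions shows that the ellipsoid $E_A=\{A^{1/2}y:\|y\|\le\log n\}$ lies in

$$\Big\{\sum_{\ell<m}u_\ell\theta_{i_\ell}+z:\ |u_\ell|\le C\omega_\ell\log^2n,\ \|z\|\le C\omega_m\log^2n\Big\}.$$

Round each $u_\ell$ to a multiple of $\omega_m$. This covers the set by $\widetilde O(\prod_{\ell<m}\omega_\ell/\omega_m)$ balls of radius $C\omega_m\log^2n$. The set thus meets $\widetilde O(\omega_m^{k-m+1}\prod_{\ell<m}\omega_\ell)$ unit lattice cubes.

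There are at most $\prod_{\ell<m}d_\ell$ choices of $i_1,\dots,i_{m-1}$, so one small type reaches $\widetilde O(N)$ cubes. A small type has $\omega_1\le N$, so there are $\widetilde O(1)$ of them. Let $\Omega$ contain one corner of each cube that is reached.

**Step 3: From moments to $L^1$.** Let $\nu=\mu-\mu'$ and $C_0=k+C_1+2$. Expand the Fourier transform $\widehat\nu$ to degree $\lfloor C_0\log n\rfloor$ around the points of $\Omega$. By (5) and the factorial decay of the Taylor remainder, $|\widehat\nu|\le Cn^{-C_0}$ on every $E_A$ above.

In the Gaussian model with variances $v$, the statistic $A^{-1/2}\beta^\top(\operatorname{diag}v)^{-1}R$ is sufficient for $f$. Its law is $\mathcal N(A^{1/2}f,I_k)$. Hence

$$\Big\|\int\phi(\cdot\,;\beta f,\operatorname{diag}v)\,d\nu(f)\Big\|_1=\|G\|_1,\qquad G=\int\phi(\cdot\,;A^{1/2}f,I_k)\,d\nu(f).$$

The Fourier transform of $G$ is $\widehat\nu(A^{1/2}y)e^{-\|y\|^2/2}$. Splitting the inversion integral at $\|y\|=\log n$ gives $\|G\|_\infty\le Cn^{-C_0}$.

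We have $\|A\|^{1/2}\le CN\sqrt{\log n}\le n$, so the mass of $|G|$ outside the ball of radius $2n$ is at most $Ce^{-cn^2}$. Thus $\|G\|_1\le Cn^{k-C_0}$. Integrating against $|\Pi|$ and adding the discarded part gives a total of $Cn^{-2}\le1/n$. ∎

## C Omitted Proofs in Section 4

### C.1 Proof of Theorem 1

Let $\mathcal G$ be the set of points of $n^{-10}\mathbb Z^k$ with norm at most $1+\log n$. Then $|\mathcal G|\le n^C$.

**Step 1: Discretization.** Given $P\in\mathcal P$, make three replacements.

- Move $F$ to a nearest grid point if $\|F\|\le\log n$, and to zero otherwise.
- Replace $\beta$ by a member of an entrywise $n^{-10}$-net of the matrices with orthonormal columns.
- Replace each $q_i$ by a member of the net in Lemma 2(c).

By Assumption 1 and Lemma 2(a), the resulting law $\widetilde P$ satisfies $\mathrm{TV}(P,\widetilde P)\le n^{-8}$. The last two replacements have $\exp(\widetilde O(d))$ possible outcomes, and they are unnecessary for the second assertion of the theorem. From now on, fix $\beta$ and $q_1,\dots,q_d$.

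**Step 2: Factor laws on a small ball.** Consider probability measures $\mu$ on the part of $\mathcal G$ inside a ball of radius $1/\log n$. Translating the factors only translates the returns, so we may center the ball at zero.

Draw $\lceil N\rceil$ independent points $f_l$ from $\mu$. The variance identity in $\mathcal H$ and Lemma 3 show that some realization satisfies

$$\Big\|\int p_f^{\rm lg}\,d\mu(f)-\frac1{\lceil N\rceil}\sum_lp_{f_l}^{\rm lg}\Big\|_{\mathcal H}^2=\widetilde O(N/n).$$

Label $\mu$ by such a realization and by its moments in (5), rounded to precision $n^{-C_0}/4$. There are $\exp(\widetilde O(N))$ labels. If $\mu$ and $\mu'$ share a label, then the last display and Lemma 4 give

$$p_\mu-p_{\mu'}=u+w,\qquad\|u\|_1\le1/n,\qquad\|w\|_{\mathcal H}^2=\widetilde O(N/n).$$

Next apply Lemma 2(b) with $r=\log n$. For $\|f\|\le1/\log n$,

$$P_0(p_f<e^{-2}p_0)\le e^{-2(r-1)}\int p_0^r\,p_f^{1-r}\le e^{-2(r-1)+Cr^2\|f\|^2}\le Cn^{-2}.$$

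On the set $B=\{p_\mu<e^{-2}p_0/2\}$, at least half of the $\mu$-mass of $f$ satisfies $p_f<e^{-2}p_0$. Markov's inequality gives $P_0(B)\le Cn^{-2}$.

Wherever $\max\{p_\mu,p_{\mu'}\}\ge e^{-2}p_0/2$,

$$(\sqrt{p_\mu}-\sqrt{p_{\mu'}})^2\le\min\Big\{|u+w|,\ \frac{C(u+w)^2}{p_0}\Big\}\le2|u|+\frac{Cw^2}{p_0}.$$

All other points lie in $B$, and there the left side is at most $p_0$. Integrating gives $H^2(P_\mu,P_{\mu'})=\widetilde O(N/n)$.

**Step 3: All factor laws on the grid.** Partition $\mathcal G$ into $\widetilde O(1)$ pieces, each inside a ball of radius $1/\log n$. Label a law on $\mathcal G$ by the masses of the pieces, rounded to precision $n^{-2}$, and by the Step 2 labels of its conditional laws. There are again $\exp(\widetilde O(N))$ labels. By joint convexity of $H^2$ and the triangle inequality, two laws with the same label satisfy $H^2(P_\mu,P_{\mu'})=\widetilde O(N/n)$. Keep one representative of each label.

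**Step 4: From Hellinger distance to relative entropy.** Let $\bar P$ be the return law for the uniform distribution on $\mathcal G$. Let $U$ have density $2^{-d}e^{-\|x\|_1}$. For every representative $\mu'$, put into $\mathcal C$ the law

$$Q=(1-2/n)P_{\mu'}+(\bar P+U)/n,$$

and denote its density by $p_Q$.

Given $P$, choose the representative that matches $\widetilde P$. Then $H^2(P,Q)=\widetilde O(N/n)$ and $\widetilde p\le n|\mathcal G|\,p_Q$. Write

$$\mathrm{KL}(P\|Q)=\int\big(p\log(p/p_Q)-p+p_Q\big).$$

We have $z\log z-z+1\le C(1+\log_+z)(\sqrt z-1)^2$ for $z\ge0$. The set $\{p\le2n|\mathcal G|p_Q\}$ therefore contributes $\widetilde O(N/n)$.

On its complement, $p>2\widetilde p$, so the complement has $P$-probability at most $2n^{-8}$. Since $p\le C^d$, the integrand there is at most $p(x)(\log n+Cd+\|x\|_1)$. As $\mathbb E\|R\|_1^2\le Cd^2$, Cauchy–Schwarz bounds this contribution by $Cn^{-3}$. ∎

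### C.2 Proof of Theorem 2

We use the estimator of Yang and Barron (1999). Put the uniform prior on $\mathcal C$. Let $\widehat P$ be the average of the posterior predictive laws after $0,1,\dots,n$ observations. Convexity and the chain rule give

$$\mathbb E\,\mathrm{KL}(P\|\widehat P)\le\frac1{n+1}\,\mathrm{KL}\Big(P^{\otimes(n+1)}\Big\|\frac1{|\mathcal C|}\sum_{Q\in\mathcal C}Q^{\otimes(n+1)}\Big)\le\frac{\log|\mathcal C|}{n+1}+\min_{Q\in\mathcal C}\mathrm{KL}(P\|Q).$$

By Theorem 1, this is $\widetilde O((d+N)/n)$. Identity (1) gives the score bound. Pinsker's and Jensen's inequalities give the total variation bound. ∎

## D Omitted Proofs in Section 5

### D.1 Proof of Lemma 5

**Step 1: The loadings.** Let $g^*$ be a maximizer in Lemma 1. Define the integers

$$g_\ell=\max\{1,\lfloor g_\ell^*/k\rfloor\},\qquad d_\ell=g_\ell^{k-\ell},\qquad\omega_\ell=4^{k-\ell}g_\ell g_{\ell+1}\cdots g_k .$$

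Then $d_\ell\le d/k$, and

$$N_0:=\prod_\ell d_\ell\,\omega_\ell\asymp\prod_\ell g_\ell^k\asymp N,\qquad\prod_\ell\omega_\ell\sqrt{d_\ell}\asymp\prod_\ell g_\ell^{(k+\ell)/2}\le M. \tag{11}$$

Block $\ell$ has one asset for each of the $d_\ell$ vectors in

$$\Theta_\ell=\Big\{e_\ell+\sum_{m>\ell}z_me_m:\ z_m\in\{0,1/g_\ell,\dots,(g_\ell-1)/g_\ell\}\Big\}.$$

Let $B\in\mathbb R^{d\times k}$ have the rows $\theta^\top/\sqrt{d_\ell}$ for $\theta\in\Theta_\ell$ and $\ell\le k$, padded with zero rows. It has rank $k$ and operator norm at most $k$. Set

$$\beta=B(B^\top B)^{-1/2},\qquad F=c_0(B^\top B)^{1/2}Y,\qquad c_0=(2\pi k^{3/2})^{-1},$$

where $Y$ takes values in $[-2\pi,2\pi]^k$. Then $\|F\|\le1$. The asset indexed by $\theta\in\Theta_\ell$ has return

$$R_\theta=b_\ell\,\theta^\top Y+\varepsilon_\theta,\qquad b_\ell:=c_0/\sqrt{d_\ell}.$$

**Step 2: The frequencies.** For a tuple $(\theta_1,\dots,\theta_k)\in\prod_\ell\Theta_\ell$, consider the integer vectors of the form

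$$\xi=\sum_\ell u_\ell\theta_\ell,\qquad u_\ell\in[\omega_\ell,2\omega_\ell). \tag{12}$$

The $\ell$th coordinate of $\xi$ equals $u_\ell$ plus a function of $u_1,\dots,u_{\ell-1}$. Each tuple therefore gives exactly $\prod_\ell\omega_\ell$ integer vectors.

Different tuples give different vectors. Suppose that two tuples first differ at $\ell$ and give the same $\xi$. The first $\ell$ coordinates force $u_m=u_m'$ for $m\le\ell$. Hence

$$u_\ell(\theta_\ell-\theta_\ell')=\sum_{m>\ell}u_m'\theta_m'-\sum_{m>\ell}u_m\theta_m .$$

Some coordinate on the left has absolute value at least $\omega_\ell/g_\ell=4\omega_{\ell+1}$. Both sums on the right have all coordinates in $[0,\tfrac83\omega_{\ell+1}]$. This is a contradiction.

Let $\Xi$ be the set of all vectors (12). It has $N_0$ elements, each with a positive first coordinate and norm at most $CN$.

**Step 3: Unbiased statistics.** Assumption 3 gives

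$$\widehat q_*(t)=\mathbb Ee^{-Vt^2/2}\ge e^{-1/2}\,\mathbb P\big(V\le(1+|t|)^{-2}\big)\ge c(1+|t|)^{-2\lambda}.$$

Fix a smooth, compactly supported function $\chi$ equal to one on $[-2\pi k,2\pi k]$. Write $\chi(z)=\int\psi(t)e^{\mathrm itz}dt$, where $\psi$ is a Schwartz function. For $u\in[\omega_\ell,2\omega_\ell)$, define

$$w_{\ell,u}(x)=\int\frac{\psi(t)\,e^{\mathrm i(u+t)x/b_\ell}}{\widehat q_*((u+t)/b_\ell)}\,dt .$$

Then $\mathbb Ew_{\ell,u}(b_\ell z+\varepsilon_\theta)=\chi(z)e^{\mathrm iuz}$. Direct estimation and Plancherel's identity give

$$\|w_{\ell,u}\|_\infty\le C(\omega_\ell/b_\ell)^{2\lambda},\qquad\|w_{\ell,u}\|_2^2\le Cb_\ell(\omega_\ell/b_\ell)^{4\lambda}.$$

Since $q_*$ is bounded, we can choose $A_\ell=C(\omega_\ell/b_\ell)^{2\lambda}$ so that, for $\theta\in\Theta_\ell$,

$$|w_{\ell,u}|\le A_\ell,\qquad\mathbb E\big[|w_{\ell,u}(R_\theta)|^2\mid Y\big]\le b_\ell A_\ell^2. \tag{13}$$

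For $\xi$ as in (12), put $S_\xi=\operatorname{Re}\prod_\ell w_{\ell,u_\ell}(R_{\theta_\ell})$. The $k$ assets involved are distinct, so their returns are independent given $Y$. Thus

$$\mathbb E[S_\xi\mid Y]=\cos(\xi^\top Y). \tag{14}$$

**Step 4: High moments.** Let $r=\lceil\log n\rceil$ and $X_\xi=\prod_\ell|w_{\ell,u_\ell}(R_{\theta_\ell})|^2/A_\ell^2$. Expand $\mathbb E[(\sum_\xi X_\xi)^r\mid Y]$ as a sum over $\xi_1,\dots,\xi_r$, and fix $\xi_1,\dots,\xi_{r-1}$.

In $X_{\xi_r}$, bound by one each factor whose asset is already used by $\xi_1,\dots,\xi_{r-1}$. Each other factor is conditionally independent of the rest, and by (13) it has conditional mean at most $b_\ell$. At most $r$ assets per block have been used, and each tuple corresponds to $\prod_\ell\omega_\ell$ frequencies. Summing over $\xi_r$ therefore multiplies the expectation by at most

$$\prod_\ell\omega_\ell(r+d_\ell b_\ell)\le(2r)^k\prod_\ell\omega_\ell\sqrt{d_\ell}.$$

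Repeat this for the other indices and restore the factors $A_\ell^2$. By (11),

$$\mathbb E\Big[\Big(\sum_\xi S_\xi^2\Big)^r\,\Big|\,Y\Big]\le\Big(Cr^k\prod_\ell\big(\omega_\ell\sqrt{d_\ell}\big)^{4\lambda+1}\Big)^r\le(Cr^kn)^r. \tag{15}$$

**Step 5: The packing.** Let $\rho$ be the convolution of the uniform density on $[-\pi,\pi]^k$ with a smooth density supported in that cube. Its Fourier transform vanishes at every nonzero integer vector. Under $\rho$, the functions $\cos(\xi^\top y)$ for $\xi\in\Xi$ are therefore centered and orthogonal, with second moment $1/2$. Let $\bar P$ be the return law when $Y\sim\rho$.

For $\zeta\in\{\pm1\}^\Xi$, define

$$\rho_\zeta(y)=\rho(y)\Big(1+\eta\sum_\xi\zeta_\xi\cos(\xi^\top y)\Big),\qquad T_\zeta=\sum_\xi\zeta_\xi S_\xi,\qquad\eta=\frac{c}{\sqrt{N\log n}}.$$

For uniformly random $\zeta$, each of the following holds with probability at least $3/4$.

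- We have $|\rho_\zeta-\rho|\le\rho/2$ everywhere. The cosine sum is $CN^2$-Lipschitz and $N^2\le n^{4/5}$. For small enough $c$, the claim follows from Hoeffding's inequality and a union bound over a grid of mesh $1/n$.
- We have $\|T_\zeta\|_{L^{2r}(\bar P)}\le C\sqrt{r^{k+1}n}$. This follows from (15), Markov's inequality, and Khintchine's inequality $\mathbb E_\zeta T_\zeta^{2r}\le(2r)^r(\sum_\xi S_\xi^2)^r$.

At least half of all sign vectors have both properties. A Hamming ball of radius $N_0/4$ contains at most a fraction $e^{-N_0/8}$ of all sign vectors. Greedy selection thus gives at least $\frac12e^{N_0/8}$ vectors with both properties and pairwise Hamming distance at least $N_0/4$.

Let $P_\zeta$ be the return law when $Y\sim\rho_\zeta$. For two selected vectors, put $T=T_\zeta-T_{\zeta'}$. By (14) and orthogonality,

$$\int T\,d(P_\zeta-P_{\zeta'})=\frac\eta2\sum_\xi(\zeta_\xi-\zeta'_\xi)^2\ge\frac{\eta N_0}2 .$$

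The return densities satisfy $|p_\zeta-p_{\zeta'}|\le\bar p$. Hölder's inequality therefore bounds the left side by $\|T\|_{L^{2r}(\bar P)}\|p_\zeta-p_{\zeta'}\|_1^{1-1/(2r)}$. Hence

$$\|p_\zeta-p_{\zeta'}\|_1^{1-1/(2r)}\ge x:=c\sqrt{N/n}\,(\log n)^{-(k+2)/2}.$$

Since $x\ge1/n$, we have $x^{1/(2r-1)}\ge1/e$. It follows that $\|p_\zeta-p_{\zeta'}\|_1\ge x/e$. ∎

### D.2 Proof of Theorem 3

**Step 1: Reduction to testing.** Let $P,P'\in\mathcal P$ have densities $p_t,p_t'$ at diffusion time $t$, and let $Q=(P+P')/2$. At each point, the quantity $p_t\|s-s_P\|^2+p_t'\|s-s_{P'}\|^2$ is minimized by

$$s=\frac{p_ts_P+p_t's_{P'}}{p_t+p_t'}=s_Q .$$

By (1) and Pinsker's inequality, every measurable field $s$ thus satisfies

$$\mathcal E(s,P)+\mathcal E(s,P')\ge2\,\mathrm{KL}(P\|Q)+2\,\mathrm{KL}(P'\|Q)\ge2\,\mathrm{TV}(P,P')^2 .$$

Consider a finite family with pairwise total variation at least $\Delta$. A given score field has loss below $\Delta^2$ for at most one member. Likewise, a given law is at distance below $\Delta/2$ from at most one member. Suppose every test for identifying the member has average error at least $1/2$. Then the two minimax risks are at least $\Delta^2/2$ and $\Delta/4$.

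**Step 2: The term $N$.** Apply Lemma 5 with $n'=\lceil n(\log n)^{C_2}\rceil$ in place of $n$. The family has a common loading matrix and separation $\Delta=\widetilde\Omega(\sqrt{N/n})$. By (2), its log-cardinality is at least

$$cN(n',d)\ge cN(\log n)^{C_2/(4\lambda+1)}.$$

Let $\mathcal C$ be the cover from the second assertion of Theorem 1, for this loading matrix and sample size $n$. The mutual information between a uniformly chosen index $\zeta$ and the sample is at most

$$\max_\zeta\mathrm{KL}\Big(P_\zeta^{\otimes n}\Big\|\frac1{|\mathcal C|}\sum_{Q\in\mathcal C}Q^{\otimes n}\Big)\le\log|\mathcal C|+n\max_\zeta\min_{Q\in\mathcal C}\mathrm{KL}(P_\zeta\|Q)\le CN(\log n)^C .$$

These last constants do not depend on $C_2$. For $C_2$ large enough, Fano's inequality gives testing error at least $1/2$. Step 1 proves both bounds with $N$ in place of $d+N$.

**Step 3: The term $d$.** If $d$ is bounded by a constant, Step 2 suffices. Otherwise let $D=d-k$, and choose at least $e^{D/8}$ vectors $\zeta\in\{\pm1\}^D$ with pairwise Hamming distance at least $D/4$. For $\delta^2=cd/n$, put

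$$v_\zeta=\big(\sqrt{1-\delta^2},\ 0_{k-1},\ \delta\zeta/\sqrt D\big),\qquad\beta_\zeta=[v_\zeta,e_2,\dots,e_k].$$

Use one factor law with a smooth density supported in $\{\|f\|\le1,\ f_1\ge1/4\}$, and call the return laws $P_\zeta$.

For distinct indices, $\delta\le\|v_\zeta-v_{\zeta'}\|\le2\delta$. Conditioning on $F$ and applying Lemma 2(b) with $r=2$ to each coordinate gives $\mathrm{KL}(P_\zeta\|P_{\zeta'})\le C\delta^2$. For small $c$, Fano's inequality gives testing error at least $1/2$.

For the separation, let $u$ be the unit vector along $v_\zeta-v_{\zeta'}$, and let $a=\|v_\zeta-v_{\zeta'}\|/2$. Under the two laws, $u^\top R=\pm aF_1+u^\top\varepsilon$. The noise is symmetric, and Jensen's inequality gives

$$\mathbb E\cos(u^\top\varepsilon)=\mathbb Ee^{-\sum_iu_i^2V_i/2}\ge e^{-K/2}.$$

The two expectations of $\sin(u^\top R)$ therefore differ by at least $2e^{-K/2}\,\mathbb E\sin(aF_1)\ge c\delta$. Thus $\Delta\ge c\sqrt{d/n}$, and Step 1 applies. Taking the larger of the bounds from Steps 2 and 3 proves the theorem. ∎

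### D.3 Proof of Corollary 1

By Theorems 2 and 3, $\mathfrak R(n,d)$ equals $\sqrt{(d+N)/n}$ up to logarithms. Note that $\sqrt{M/n}=n^{-2\lambda/(4\lambda+1)}$. Part 1 then follows from (3).

For Part 2, when $k\ge3$ we have $d+N\le2Md^{(k-1)/2}$, which proves sufficiency. If $d=\lceil n^\eta\rceil$ with $\eta>0$ small enough, then $j=k$ is the minimizer in (2). In that case $N=Md^{(k-1)/2}$, which proves necessity.

For Part 3, we have $d+N\le2dM^2$ and $\sqrt{M^2/n}=n^{-(4\lambda-1)/(8\lambda+2)}$. This proves sufficiency with $A=1/2$.

For necessity, fix $0<\eta<1$ and take $d=\lceil M^\eta\rceil$. Since $h_j\ge j(j-1)/(2k)$, the $j$th term in (2) is at least $M^2$ when $j\ge1+4/\eta$. Every term is at least $M^{2k/(k+j)}$. Hence $N\ge M^{2k/(k+1+4/\eta)}$, and a bound $\widetilde O(d^An^{-\gamma})$ forces

$$\gamma\le\frac12-\frac{1}{4\lambda+1}\Big(\frac{k}{k+1+4/\eta}-A\eta\Big).$$

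Letting $k\to\infty$ and then $\eta\to0$ gives $\gamma\le(4\lambda-1)/(8\lambda+2)$. ∎
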